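\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\esp{\mathbb{E}}
\def\esps{\mathbb{E}^\star}
\def\Tr{\operatorname{tr}}
\def\dv{\operatorname{div}}
\def\dinv{\delta^{\mathrm{inv}}}

\title{Estimators of loss for elliptically symmetric distributions\\ without the Stein--Haff identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of the theorems of Boisbunon, Canu, Fourdrinier, Strawderman and Wells on the unbiasedness of $C_p$-type criteria under spherical and elliptical errors. We integrate out the residuals first. Both theorems then become the same integration by parts. In the elliptical case, a one-dimensional application of Tonelli's theorem replaces the Stein--Haff identity and its matrix calculus. No restriction is added on the error distribution or on the estimator. The elliptical criterion printed in the original article lacks an additive constant $m(m+1)$, where $m$ is the number of responses. We show that this constant is necessary and prove the theorem with it.
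\end{abstract}

\section{Introduction}

Selecting a regression model for prediction calls for an estimate of the loss of each candidate fit. We consider the linear model
\begin{equation}\label{eq:model}
Y=X\beta+\varepsilon ,
\end{equation}
where $Y$ is an $n\times m$ matrix of responses, $X$ is a known $n\times p$ matrix of rank $p<n$, and $\beta$ is an unknown $p\times m$ matrix. For $m=1$ and Gaussian noise, the criteria of \citet{mallows} and \citet{akaike} are equivalent to the unbiased estimator of quadratic loss that follows from the identity of \citet{stein}.

\citet{bcfsw}, hereafter BCFSW, showed that this estimator stays unbiased under every spherically symmetric distribution (their Theorem 4). Their final result (their Theorem 7) concerns $m\ge1$, elliptical noise with an unknown scale matrix, and the invariant loss. There, unbiasedness is relative to a second density derived from that of the noise. Our references to BCFSW are to the arXiv version of May 2014.

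Their proof of the elliptical theorem imports two results. The first is the Stein-type identity with a residual vector of \citet{fw95}. The second, used three times, is a Stein--Haff identity, that is, an integration by parts formula for functions of the residual sum of squares matrix. It goes back to Stein and to \citet{haff}, and was extended to elliptical distributions by \citet{ks} and \citet{fsw03}. Later work on elliptical matrix models, such as \citet{cf} and \citet{hfm}, proceeds through further identities of this kind. We know of no proof of the theorem that avoids them.

This paper has three aims.
\begin{itemize}
\item In Section \ref{sec:framework}, we remove the parameters by an affine change of variables and prove the one integration by parts that we need.
\item In Section \ref{sec:spherical}, we obtain the spherical theorem as a special case of that formula, without assuming a density.
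\item In Section \ref{sec:elliptical}, we reduce the elliptical theorem to the same formula, taking no derivative with respect to the residuals. As printed, that theorem is false: its statistic has bias exactly $-m(m+1)$. We prove it, in its full generality, with the constant corrected.
\end{itemize}

\section{The loss estimation framework}\label{sec:framework}

\subsection{Notation}

Put $k=n-p$. Let $Q=(Q_1\;Q_2)$ be an orthogonal $n\times n$ matrix such that the $p$ columns of $Q_1$ span the column space of $X$. The residual sum of squares matrix is $S=Y^tQ_2Q_2^tY$. We write $\|M\|^2_A=\Tr(MAM^t)$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. In integrals, $0\cdot\infty=0$.

As in BCFSW, the estimator $\hat\beta$ is always assumed to \emph{depend only on $Q_1^tY$ and to be weakly differentiable}, that is, of class $W^{1,1}_{\rm loc}$. The divergence of a map from a space of matrices to itself is the trace of its weak Jacobian, of which we fix a finite Borel version.

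\subsection{The standardized canonical form}\label{sec:canonical}

Fix $\beta$ and a positive definite $m\times m$ matrix $\Sigma$, and consider the affine bijection
\[
\mathcal A(y)=Q^t(y-X\beta)\Sigma^{-1/2}.
\]
Since $Q_2^tX=0$ and $\hat\beta$ depends only on $Q_1^tY$, we can write
\begin{equation}\label{eq:canonical}
\mathcal A(Y)=\begin{pmatrix}Z\\U\end{pmatrix},\qquad
\mathcal A(X\hat\beta)=\begin{pmatrix}Z+g(Z)\\0\end{pmatrix},
\end{equation}
where $Z$ is $p\times m$ and $U$ is $k\times m$. The function $g$ depends on the fixed parameters, which is harmless because it serves only to compute expectations.

The map $(z,u)\mapsto(z+g(z),0)$ is the conjugate by $\mathcal A$ of $y\mapsto X\hat\beta(y)$. Hence $g$ is weakly differentiable, and the Jacobians of the two maps are similar matrices. Thus
\begin{equation}\label{eq:dictionary}
\|X\hat\beta-X\beta\|^2_{\Sigma^{-1}}=\|Z+g(Z)\|^2,\qquad
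\dv_Y(X\hat\beta)=pm+\dv g(Z).
\end{equation}

\subsection{Integration by parts}

For a Borel function $q:[0,\infty)\to[0,\infty]$, set
\[
\bar q(t)=\frac12\int_t^\infty q(s)\,ds .
\]
The next lemma is Stein's risk formula for a radial weight. The formula and the use of $\bar q$ are classical \citep[see][]{berger,stein,fsw18}.

\begin{lem}\label{lem:parts}
Let $g:\R^d\to\R^d$ be weakly differentiable. If the last integral below converges absolutely, then
\begin{equation}\label{eq:parts}
\int\|z+g(z)\|^2q(\|z\|^2)\,dz
=\int\|g(z)\|^2q(\|z\|^2)\,dz+\int\bigl(d+2\dv g(z)\bigr)\,\bar q(\|z\|^2)\,dz ,
\end{equation}
where both sides may equal $+\infty$.
\end{lem}

\begin{proof}
Let $h(z)=z+2g(z)$, so that $\|z+g\|^2=\|g\|^2+\langle z,h\rangle$ and $\dv h=d+2\dv g$. Suppose first that $q$ is bounded with bounded support. Then $\bar q(\|z\|^2)$ is Lipschitz with compact support, so by mollification it is an admissible test function for the weak derivatives of $h$. Its gradient is $-z\,q(\|z\|^2)$ almost everywhere. Therefore
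\[
\int\langle z,h(z)\rangle\,q(\|z\|^2)\,dz=\int\dv h(z)\,\bar q(\|z\|^2)\,dz,
\]
which gives \eqref{eq:parts}. In general, apply this case to $q_j=\min(q,j)\mathbf 1_{[0,j]}$. As $q_j\uparrow q$ and $\bar q_j\uparrow\bar q$, the first two integrals in \eqref{eq:parts} pass to the limit by monotone convergence, and the third by dominated convergence.
\end{proof}

\section{Unbiased loss estimation in the spherical case}\label{sec:spherical}

In this section $m=1$, and the law of $\varepsilon$ is any distribution on $\R^n$ that is invariant under orthogonal transformations. The noise level is absorbed in this law, and we take $\Sigma=1$ in \eqref{eq:canonical}. Let $\hat\sigma^2=S/k=\|U\|^2/k$.

\begin{thm}[Theorem 4 of BCFSW]\label{thm:spherical}
The statistic
\[
\delta_0=\|Y-X\hat\beta\|^2+\bigl(2\dv_Y(X\hat\beta)-n\bigr)\hat\sigma^2
\]
satisfies $\esp[\delta_0]=\esp\|X\hat\beta-X\beta\|^2$ whenever its expectation is defined.
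\end{thm}

\begin{proof}
We have $\|Y-X\hat\beta\|^2=\|g(Z)\|^2+k\hat\sigma^2$, so \eqref{eq:dictionary} gives
\[
\delta_0=\|g(Z)\|^2+\bigl(p+2\dv g(Z)\bigr)\hat\sigma^2 .
\]
As in \citet{fw95}, condition on $\|\varepsilon\|=\rho$. If $\rho=0$, then $\delta_0$ equals the loss. If $\rho>0$, then $(Z,U)$ is uniform on the sphere of radius $\rho$. Representing it as a normalized Gaussian vector shows that $Z$ is spherical with $\|Z\|^2/\rho^2\sim\mathrm{Beta}(p/2,k/2)$. So $Z$ has density $q(\|z\|^2)$, where, for a constant $\kappa$,
\[
q(t)=\kappa\,(\rho^2-t)^{k/2-1}\mathbf 1_{\{t<\rho^2\}},
\qquad\text{and hence}\qquad
\bar q(t)=\frac{\rho^2-t}{k}\,q(t).
\]
Since $\bar q$ is bounded with bounded support, Lemma \ref{lem:parts} applies. Since $\hat\sigma^2=(\rho^2-\|Z\|^2)/k$, the two sides of \eqref{eq:parts} are the conditional expectations of the loss and of $\delta_0$. Integrating over $\rho$ completes the proof.
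\end{proof}

\section{Unbiased loss estimation in the elliptical case}\label{sec:elliptical}

\subsection{The elliptical distribution and its associated density}

We now take $m\ge1$ and assume, with BCFSW, that
\[
a:=n-p-m-1>0 .
\]
Let $\esp$ and $\esps$ denote expectation in \eqref{eq:model} when $\varepsilon$ has density, respectively,
\[
|\Sigma|^{-n/2}f\bigl(\|\varepsilon\|^2_{\Sigma^{-1}}\bigr)
\qquad\text{and}\qquad
\frac1C\,|\Sigma|^{-n/2}F\bigl(\|\varepsilon\|^2_{\Sigma^{-1}}\bigr).
\]
Here $F=\bar f$, and the normalizing constant $C$ is assumed finite.\footnote{BCFSW print $\int_0^t$ in the definition of $F$, which would make $C$ infinite. Their observation that $\esp=\esps$ for Gaussian noise shows that $\int_t^\infty$ is meant.}
The corresponding densities of $(Z,U)$ are $f(\|z\|^2+\|u\|^2)$ and $F(\|z\|^2+\|u\|^2)/C$. Under both, $S$ is almost surely invertible.

The quantity to be estimated is the invariant loss $\|X\hat\beta-X\beta\|^2_{\Sigma^{-1}}/\tau^2$, where $\tau^2=\esp\|\varepsilon\|^2_{\Sigma^{-1}}/(nm)$ is the common variance of the entries of $(Z,U)$. A statistic is called \emph{$\esps$-unbiased} if, for all parameter values, its $\esps$-expectation equals the $\esp$-expectation of this loss.

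\subsection{Integrating out the residuals}

Define
\begin{equation}\label{eq:q}
q(t)=\int_{\R^{k\times m}}f(t+\|u\|^2)\,du,
\qquad\text{so that}\qquad
\bar q(t)=\int_{\R^{k\times m}}F(t+\|u\|^2)\,du
\end{equation}
by Tonelli's theorem. Thus $Z$ has density $q(\|z\|^2)$ under $\esp$ and $\bar q(\|z\|^2)/C$ under $\esps$.

We need only one more integral over $u$. It corresponds to a constant matrix function in the Stein--Haff identity, but its integrand is nonnegative and it can be computed directly. The reduction to a single column is borrowed from the classical derivation of the law of Hotelling's $T^2$ \citep[see][Chapter 3]{muirhead}.

\begin{lem}\label{lem:residual}
For every $t\ge0$ and every matrix $M$ with $m$ columns,
\[
a\int_{\R^{k\times m}}\|M\|^2_{(u^tu)^{-1}}\,F(t+\|u\|^2)\,du=\|M\|^2\,q(t).
\]
\end{lem}

\begin{proof}
Both sides are sums over the rows of $M$, so we may assume that $M$ has one row. By homogeneity and a substitution $u\mapsto uO$ with $O$ orthogonal, we may take $M=(1,0,\dots,0)$.

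Fix the last $m-1$ columns of $u$, which are linearly independent outside a null set. Write the first column as $w+x$, with $w$ in their span and $x$ in its orthogonal complement, which has dimension $k-m+1=a+2$. The Schur complement formula gives
\[
\|M\|^2_{(u^tu)^{-1}}=\bigl((u^tu)^{-1}\bigr)_{11}=\|x\|^{-2}.
\]
Fix $w$ as well, so that $t+\|u\|^2=c+\|x\|^2$ with $c$ constant. In polar coordinates for $x$, it remains to show that
\[
\int_0^\infty a\,r^{a-1}F(c+r^2)\,dr=\int_0^\infty s^{a+1}f(c+s^2)\,ds .
\]
This is Tonelli's theorem, because $F(c+r^2)=\int_r^\infty s\,f(c+s^2)\,ds$ and $\int_0^s a\,r^{a-1}dr=s^a$.
\end{proof}

\subsection{The $\esps$-unbiased estimator of loss}

\begin{thm}[Theorem 7 of BCFSW, with its constant corrected]\label{thm:elliptical}
The statistic
\begin{equation}\label{eq:dinv}
\dinv=(n-p-m-1)\,\|Y-X\hat\beta\|^2_{S^{-1}}+2\dv_Y(X\hat\beta)-nm+m(m+1)
\end{equation}
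is $\esps$-unbiased for the invariant loss. That is,
\begin{equation}\label{eq:main}
\esps[\dinv]=\frac1{\tau^2}\,\esp\|X\hat\beta-X\beta\|^2_{\Sigma^{-1}}
\end{equation}
whenever both expectations are finite. More generally, \eqref{eq:main} holds, possibly with the value $+\infty$, as soon as $\esps|\dv_Y(X\hat\beta)|<\infty$.
\end{thm}

\begin{proof}
By \eqref{eq:canonical} and $S=\Sigma^{1/2}U^tU\Sigma^{1/2}$, we have $\|Y-X\hat\beta\|^2_{S^{-1}}=\|g(Z)\|^2_{(U^tU)^{-1}}+m$. With \eqref{eq:dictionary}, this gives
\begin{equation}\label{eq:reduced}
\dinv=a\,\|g(Z)\|^2_{(U^tU)^{-1}}+pm+2\dv g(Z).
\end{equation}
Suppose that the divergence is $\esps$-integrable. Integrate over $u$ by Lemma \ref{lem:residual} and \eqref{eq:q}, and then apply Lemma \ref{lem:parts} with $d=pm$:
\begin{align*}
C\,\esps[\dinv]
&=\int\|g(z)\|^2q(\|z\|^2)\,dz+\int\bigl(pm+2\dv g(z)\bigr)\,\bar q(\|z\|^2)\,dz\\
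&=\esp\|Z+g(Z)\|^2 .
\end{align*}
For $g=0$ this reads $Cpm=pm\tau^2$. Hence $C=\tau^2$, and \eqref{eq:main} follows from \eqref{eq:dictionary}.

Finally, suppose that both expectations in \eqref{eq:main} are finite. Then $\esp\|g(Z)\|^2<\infty$, so the first term in \eqref{eq:reduced} is $\esps$-integrable by Lemma \ref{lem:residual}. The divergence is therefore $\esps$-integrable too, which is the case just treated.
\end{proof}

\begin{remark}[The constant $m(m+1)$]
The statistic printed in BCFSW is $\dinv-m(m+1)$. By Theorem \ref{thm:elliptical}, its bias is $-m(m+1)$, whatever $f$ and $\hat\beta$ are. The least squares estimator gives a direct check. In that case $\|Y-X\hat\beta\|^2_{S^{-1}}=m$ and the divergence is $pm$, so the printed statistic is the constant $pm-m(m+1)$, while the expected loss is $pm$. For $p=m=1$ the printed statistic equals $-1$, so no other choice of $\esps$ or of the normalization of the loss could make it unbiased.

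The constant is lost where the original proof treats $(Y-X\hat\beta)^t(Y-X\hat\beta)$ as not depending on $S$. This matrix is $S$ plus a function of $Q_1^tY$. The Gaussian statistic in Theorem 2 of BCFSW likewise needs the term $+2$. For Gaussian noise and least squares fits of submodels, the correct constant is already known: $\dinv+nm$ is then the modified $C_p$ of \citet{fs}.
\end{remark}

\section{Discussion}

The spherical and elliptical theorems are both formula \eqref{eq:parts}, applied to a density of $Z$. They differ in how the residuals supply the two weights $q$ and $\bar q$. In the spherical case, $Z$ has weight $q$, and the factor $\hat\sigma^2$ turns it into $\bar q$ in the divergence term. Under $\esps$, $Z$ has weight $\bar q$, and the factor $aS^{-1}$ turns it into $q$ in the quadratic term.

The individual tools are classical, and the simplification comes from integrating over the residuals before integrating by parts. The elliptical theorem then no longer rests on the spherical Stein-type identity. It needs neither Haff's operator, nor the derivative of a matrix inverse, nor any Wishart distribution theory. The singularity of $S^{-1}$ requires no separate argument, since it occurs only in a nonnegative integrand. The argument does use the hypothesis of BCFSW that $\hat\beta$ is a function of $Q_1^tY$. For estimators that also depend on $S$, derivatives in $S$ enter the criterion itself, and Stein--Haff identities remain the natural tool.

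The correction $m(m+1)$ is the same for all candidate fits. It changes the estimated loss but not the selected model, so the conclusions of BCFSW on model selection are unaffected.

\end{document}
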